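\documentclass[12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Hh}{\mathcal H}
\newcommand{\IV}{\mathrm{IV}}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Estimation of Integrated Portfolio Variance With Endogenous Sampling Times in a One-Factor Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that each of $p$ assets is observed about $n$ times, at the moments when its price moves by one tick. Pairwise covariance estimators give the integrated variance of a portfolio with an error bound of order $n^{-1/2}$, however diversified the portfolio is. We show that endogenous sampling allows the estimation error to be diversified too. Prices follow a continuous one-factor model with unknown, constant, positive loadings. The factor volatility and the common level of idiosyncratic volatility are unknown It\^o processes with bounded coefficients. Sampling follows the model with uncertainty zones, with known tick sizes and frictions. For weights with $\|w\|_1=1$ we construct an estimator with error $\|w\|_2n^{-1/2}+n^{-1}$, up to a power of $\log(np)$. For $p\le n$ and long-only portfolios with no weight above $1/2$, this rate is minimax up to logarithms. For equal weights it is then $(np)^{-1/2}$, whereas exogenous times with the same law allow at best $n^{-1/2}p^{-1/4}$.
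\end{abstract}

\section{Introduction}

A covariance matrix enters most decisions about risk through the variance of a portfolio. For efficient prices $X=(X^1,\dots,X^p)$ and weights $w$ with $\|w\|_1=1$, the quantity attached to one trading day is
$$\IV(w):=\sum_{i,j}w_iw_j\langle X^i,X^j\rangle_1 .$$
Prices are recorded when they change. The observation times are therefore asynchronous, and they depend on the prices. Let $n$ be the order of the number of price changes, or \emph{ticks}, of one asset.

\bigskip
For a fixed number of assets the problem is well understood. The estimator of Hayashi and Yoshida (2005, 2011), HY for short, deals with asynchronicity. Fukasawa (2010) and Li et al.\ (2014) found the effect of endogenous times on realized variance. Robert and Rosenbaum (2011, 2012) introduced the model with uncertainty zones and estimated variances and covariances in it. Potiron and Mykland (2017) obtained the limit law of HY, with its asymptotic bias, for a general class of hitting times; see also Clinet and Potiron (2017). In these results endogeneity changes the limit law and leaves the rate $n^{-1/2}$ as it was.

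\bigskip
For large $p$, the error bounds for portfolio variances that follow from Fan et al.\ (2012) or A\"it-Sahalia and Xiu (2017) are again no better than $n^{-1/2}$. The errors of the $p^2$ entries share the sampling error of the market factor, so they do not average out. On a common deterministic grid this is unavoidable: even the factor itself, seen $n$ times, reveals its variance only to order $n^{-1/2}$. Bibinger et al.\ (2014) showed that correlated assets improve the efficiency constant under noise, for exogenous times and fixed dimension.

\bigskip
Our goal is to find how much can be learned when the times are hitting times, as in Potiron and Mykland (2017), and there are many assets. We work in a one-factor model with $2p$ unknown positive constants, two unknown stochastic volatilities, and one-tick price changes generated by known uncertainty zones. Theorem \ref{upper} gives an estimator of $\IV(w)$ with error
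$$\frac{\|w\|_2}{\sqrt n}+\frac1n$$
up to logarithms. The first term is what one would get if the assets contributed independent errors, although they are strongly correlated. Theorem \ref{lower} shows that, up to logarithms, this term is necessary for long-only portfolios with no weight above $1/2$. For an equally weighted index of $p\le n$ assets, the rate is thus the inverse square root of the number of ticks in the whole market. Proposition \ref{exo} confirms that exogenous times with the same law cannot give this rate.

\bigskip
The estimator has three ingredients. First, two prices close to their thresholds form a planar Brownian motion near the tip of a wedge, and the angle of the wedge determines their correlation. The joint law of the two hitting times is due to Iyengar (1985) and Metzler (2010); see also Sacerdote et al.\ (2016). The same wedge appears in large credit portfolio models (Bush et al.\ (2011), Ledger (2014)). We construct a function of two tick times whose mean is almost exactly zero at the true correlation, wherever the unobserved prices start. It uses the signed densities with vanishing moments of Stieltjes (1894). Its values on short disjoint intervals are nearly martingale differences, and about $np$ of them are informative.

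Second, near-coincident ticks are shared among the assets and spread over time in an unknown, uneven way. A greedy scheme, in the spirit of Mallat and Zhang (1993), chooses predictable multipliers so that the information matches the weights of the portfolio throughout the day.

Third, correlations do not fix the scale. We recover the scale from spreads between similar assets, in which both the factor and the common part of the rounding error nearly cancel.

\bigskip
Section 2 defines the model and Section 3 gives examples. The results are stated in Section 4, and the estimator is constructed in Section 5. Section 6 concludes. All proofs are in the Appendix.

\section{Definition of the model}

For $i=1,\dots,p$, with $p\ge2$, the efficient prices follow
\begin{equation}\label{model}
dX^i_t=\mu^i_t\,dt+\beta_i\sigma_t\,dW_t+\gamma_i\varsigma_t\,dB^i_t .
\end{equation}
The constants $\beta_i,\gamma_i$ and the processes $\mu^i,\sigma,\varsigma$ are unknown. The process $\varsigma$ is a common level of idiosyncratic volatility, as documented by Herskovic et al.\ (2016). Thus
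\begin{equation}\label{IV}
\IV(w)=(w\cdot\beta)^2\int_0^1\sigma_t^2dt+\sum_iw_i^2\gamma_i^2\int_0^1\varsigma_t^2dt .
\end{equation}

Asset $i$ has a tick size $\alpha_i$ and a friction parameter $\eta_i$. Its observed price $Z^i$ starts at a fixed point $Z_0^i=X^i_0\in\alpha_i\mathbb Z$. While $Z^i=z$, its \emph{thresholds} are
$$z-(\tfrac12+\eta_i)\alpha_i\qquad\text{and}\qquad z+(\tfrac12+\eta_i)\alpha_i .$$
When $X^i$ reaches the upper threshold, $Z^i$ jumps to $z+\alpha_i$. When it reaches the lower one, $Z^i$ jumps to $z-\alpha_i$. The data are the paths $Z^1,\dots,Z^p$ on $[0,1]$. They determine $X^i$ at the ticks of asset $i$.

\section{Examples}

\begin{example}(hitting the tick grid) If $\eta_i=1/2$, asset $i$ is observed whenever it reaches a new point of $\alpha_i\mathbb Z$. This is Example 2 of Potiron and Mykland (2017). General $\eta_i$ gives their Example 4 with one-tick jumps.
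\end{example}

\begin{example}(an index) For equal weights, $\|w\|_2=p^{-1/2}$. For capitalization weights, $\|w\|_2^2$ is the Herfindahl index of the market.
\end{example}

\begin{example}(average covariation) With equal weights, the average of $\langle X^i,X^j\rangle_1$ over $i\ne j$ equals
$$\frac{p}{p-1}\IV(w)-\frac1{p(p-1)}\sum_i\langle X^i\rangle_1 .$$
Realized variances give the last term with error $p^{-1}n^{-1/2}$ up to logarithms, so the average covariation inherits the rate of $\IV(w)$. If the $\beta_i$ are equal, it is the covariation of any two assets.
\end{example}

\section{Main result}

\subsection{Assumptions and Theorem}

Fix a known constant $K\ge2$. Let $\alpha\in(0,1]$ be the scale of the tick sizes, and put
$$n:=\alpha^{-2},\qquad N:=np,\qquad \ell:=\lceil\log N\rceil .$$
All processes are defined for $t\ge0$.

\medskip\noindent\textbf{Assumption (A1).} $W$ is a Brownian motion for a filtration $(\G_t)$ to which $\mu^i,\sigma,\varsigma$ are adapted. The $B^i$ are Brownian motions, independent of each other and of $\G_\infty$.

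\medskip\noindent\textbf{Assumption (A2).} $|\mu^i_t|\le K$, and $\beta_i,\gamma_i,\sigma_t,\varsigma_t\in[1/K,K]$. The processes $\sigma$ and $\varsigma$ are continuous semimartingales whose finite variation parts and quadratic variations are $K$-Lipschitz in time.

\medskip\noindent\textbf{Assumption (A3).} The numbers $\alpha_i$ and $\eta_i$ are known, with $\alpha_i/\alpha\in[1/K,K]$ and $\eta_i\in[1/K,1)$.

\medskip
These assumptions allow both volatilities to be correlated with $W$.

\begin{theorem}\label{upper}
There is an absolute constant $C$ such that, for $N\ge N_0(K)$ and every deterministic $w$ with $\|w\|_1=1$, the estimator $\widehat{\IV}(w)$ of Section 5 satisfies
$$\Pb\Big(\big|\widehat{\IV}(w)-\IV(w)\big|>\ell^{C}\Big(\frac{\|w\|_2}{\sqrt n}+\frac1n\Big)\Big)\le\frac1N$$
in every model satisfying (A1)--(A3).
\end{theorem}

\begin{remark}(convergence rate) Since $\|w\|_2\ge p^{-1/2}$, the term $1/n$ is dominated by the first one when $p\le n$. We do not know whether it is needed when $p>n$.
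\end{remark}

\begin{remark}(two portfolios) By homogeneity and polarization, the covariation of portfolios $w,w'$ with $\|w\|_1=\|w'\|_1=1$ is estimated at the same rate, with $\|w\|_2+\|w'\|_2$ in place of $\|w\|_2$.
\end{remark}

\begin{remark}(logarithms) The exponent $C$ is large. The construction identifies the rate and is not tuned for samples of realistic size.
\end{remark}

\subsection{Optimality and the role of endogeneity}

\begin{theorem}\label{lower}
Fix $\alpha_i,\eta_i$ as in (A3). Let $0\le w_i\le1/2$, $\sum_iw_i=1$ and $N\ge N_0(K)$. There are two models satisfying (A1)--(A3), with $\mu^i=0$ and $\sigma=\varsigma=1$, such that every estimator of $\IV(w)$ has error at least $\frac12\ell^{-4}\|w\|_2n^{-1/2}$ with probability at least $1/3$ under one of them.
\end{theorem}

For these portfolios and $p\le n$, the minimax rate is therefore $\|w\|_2n^{-1/2}$ up to logarithms. An elementary Gaussian calculation provides a benchmark.

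\begin{proposition}\label{exo}
Let $X^i=\sqrt v\,W+B^i$ with $v\in[1,2]$. Suppose that each asset is observed exactly, at time $0$ and at finitely many times in $(0,1]$. Suppose that these times are independent of $(W,B)$, that their law does not depend on $v$, and that $\E\sum_e|e|^{-1}\le K'n^2p$, where $e$ runs over the sampling intervals of all assets. For equal weights, every estimator of $\IV(w)$ has error at least $c(K')\,n^{-1/2}p^{-1/4}$ with probability at least $1/3$ for some $v$.
\end{proposition}

This applies in particular to the tick times of an independent copy of the market with $v=1$. So the rate $(np)^{-1/2}$ comes from the dependence between times and prices, and cannot be explained by the pattern of the times alone.

\section{Estimation of the portfolio variance}

We use four tuning parameters $L_j=\ell^{e_j}$. The integers $e_1,\dots,e_4\ge16$ are absolute constants, each sufficiently large given the preceding ones.

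\subsection{Preliminary estimates and a reduction}

Multiply each asset by a known constant so that $\eta_i\alpha_i=\alpha$. This changes the weights by bounded factors and enlarges $K$.

Let $\hat c^{ij}$ be the HY estimator of $\langle X^i,X^j\rangle_1$, the sum of the products of all overlapping tick-to-tick increments of $X^i$ and $X^j$. If $p<L_4$, put $\widehat{\IV}(w):=\sum w_iw_j\hat c^{ij}$. Otherwise choose two other assets $j,k$ for each $i$, and put
\begin{equation}\label{pilot}
\hat\beta_i^2:=\hat c^{ij}\hat c^{ik}/\hat c^{jk},\qquad\hat\gamma_i^2:=\hat c^{ii}-\hat\beta_i^2 .
\end{equation}
These estimate $\beta_i^2\int_0^1\sigma^2$ and $\gamma_i^2\int_0^1\varsigma^2$. Every estimate in (\ref{pilot}) is projected on the known compact range of its target in $(0,\infty)$. We estimate the second term of (\ref{IV}) by $\sum w_i^2\hat\gamma_i^2$.

Call the first term $\Sigma(w)$. It is homogeneous of degree two and equals $(\Sigma(w^+)^{1/2}-\Sigma(w^-)^{1/2})^2$. It is therefore enough to estimate it for probability vectors $w$, project the result on its known range, and substitute. For such $w$ we estimate separately the contributions of the periods $(T,2T]$, for $T=\frac12,\frac14,\dots$ with $nT\ge L_4$, and ignore the remaining initial period. Rescaling time by $T$ and prices by $\sqrt T$ preserves (A1)--(A3) and replaces $n$ by $nT$. We leave $N$ and $\ell$ unchanged. This gives the following problem.

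\medskip\noindent\textbf{Basic problem.} Let $n,p\ge L_4$ and $N\ge np$, and let $w$ be a probability vector. From data on $[0,2]$, estimate $\Sigma_*:=(w\cdot\beta)^2\int_1^2\sigma_t^2dt$.

\medskip
The rest of this section treats the basic problem. Compute (\ref{pilot}) from its first period $[0,1]$. For $t\ge1$ we move the $\G_1$-measurable factors $(\int_0^1\sigma^2)^{1/2}$ and $(\int_0^1\varsigma^2)^{1/2}$ from $\sigma,\varsigma$ into $\beta_i,\gamma_i$. Then (\ref{model}) is unchanged, and $\hat\beta_i,\hat\gamma_i$ estimate $\beta_i,\gamma_i$. Put
$$\psi_i:=\log\frac{\beta_i^2}{\gamma_i^2},\qquad\vartheta_t:=\log\frac{\sigma_t^2}{\varsigma_t^2},\qquad x_t:=\psi+\vartheta_t\one,\qquad\omega_i:=\frac{w_i\hat\beta_i}{w\cdot\hat\beta},$$
and let $\hat\psi_i:=\log(\hat\beta_i^2/\hat\gamma_i^2)$. The correlation of two distinct assets is
$$\rho^{ij}_t=\mathsf r(x^i_t,x^j_t),\qquad\mathsf r(x,x'):=(1+e^{-x})^{-1/2}(1+e^{-x'})^{-1/2}.$$
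All true and trial values of $x^i$ lie in a known compact interval. On it $\mathsf r$ takes values in some $[\rho_-,\rho_+]\subset(0,1)$, and both its partial derivatives are bounded below by a positive constant.

\subsection{A test function for two ticks}

Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let $\phi(\cdot,v)$ be the centered normal density with variance $v$. For $r\in[\rho_-,\rho_+]$, $s>0$ and $u\ge0$, set $\theta=\theta(r):=\arccos(-r)$, and define $a,b$ by
\begin{equation}\label{ab}
a+b=\frac1s,\qquad a-b=\frac1{s+u/\sin^2\theta}.
\end{equation}
With $k_\theta(y):=\operatorname{Re}[(e^{\mathrm i\theta/2}y)^3\exp(-e^{\mathrm i\theta/2}y)]$ and $\lambda=\lambda(y):=\ell^9y^{-2}$, put
\begin{equation}\label{g}
g_r(s,u):=\chi(\tfrac1s-4)\,\chi(\ell^3u)\sqrt{a^2-b^2}\int_0^{\ell^2}e^{-\lambda b}\,\phi\Big(a-4,\frac1{\ell^2}-\frac b{2\lambda}\Big)k_\theta(y)\frac{dy}y .
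\end{equation}
Here $s$ will be the rescaled time of the earlier tick, and $u$ the rescaled delay until the later one.

\subsection{Statistics on short intervals}

A \emph{slot} is an interval $J=(1+\frac{j-1}n,1+\frac jn]\subset(1,2]$. Let $A$ be a set of at least $\ell^{16}$ assets, chosen at the start of $J$. A \emph{cell} is an interval $I=(S,S+\delta]$ such that
$$\delta\in2^{\mathbb Z}\cap\Big[N^{-8},\frac{\ell^{10}}{n|A|}\Big],\qquad S\in\frac\delta\ell\mathbb Z,\qquad I^-\cup I\subset J,$$
where $I^-:=(S-\ell^4\delta,S]$. The cell is \emph{quiet} if the assets of $A$ have at most $\ell^{15}$ ticks in $I^-$.

Suppose that the first ticks of $i$ and $j$ after $S$ both fall in $I$ and have the same direction. Let them occur at $S+s\delta$ and $S+(s+u)\delta$, in either order. For a function $f$ we then put $f[I,i,j]:=f(s,u)$. In all other cases $f[I,i,j]:=0$. For a trial vector $x\in\mathbb R^p$ define
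$$G_{J,A}(x):=\sum_{I\text{ quiet}}\ \sum_{i<j\text{ in }A}g_{\mathsf r(x^i,x^j)}[I,i,j],\qquad V_{J,A}(x):=-\nabla G_{J,A}(x).$$
Roughly, $G_{J,A}(x)$ equals $V_{J,A}(x)\cdot(x_t-x)$ plus centered noise of size $|A|^{1/2}$.

\subsection{Balancing the information}

Let $m_0:=\lceil\sqrt{n/p}\rceil$ and $t_k:=1+(m_0+2kL_3)/n$. For $k\ge1$ with $t_{k+1}\le2$, \emph{round} $k$ is the interval $(t_k,t_{k+1}]$. It consists of $2L_3$ slots.

Let $\hat\vartheta_k$ minimize $|\sum_JG_{J,A}(\hat\psi+\vartheta\one)|$ over a grid of mesh $1/N$ in the known range of $\vartheta$. Here $A$ contains all assets and $J$ runs over the $m_0$ slots before $t_k$. Put $\hat x_k:=\hat\psi+\hat\vartheta_k\one$.

Start each round with the \emph{deficit} $d:=\omega$. At the start of each slot $J$, choose a set $A_J$ and a multiplier $q_J$ by the rules below. At its end, replace $d$ by $d-q_JV_{J,A_J}(\hat x_k)$.
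\begin{itemize}
\item \emph{First $L_3$ slots.} Consider the level sets $\{i:z\le d_i<(1+L_1^{-2})z\}$, where $z\in[N^{-2},1]$ is an integer power of $1+L_1^{-2}$. Among those with at least $L_2$ members, let $A_J$ maximize $z|A_J|$, and put $q_J:=zL_1^{-3}$. If there is none, skip the slot.
\item \emph{Last $L_3$ slots.} Let $A_J$ contain all assets, and put $q_J:=(pL_1)^{-1}\sum_id_i$.
\end{itemize}
The statistic of the round is $U_k:=\sum_Jq_JG_{J,A_J}(\hat x_k)$.

\subsection{The scale and the final estimator}

Order the points $(\hat\beta_i,\hat\gamma_i)$ along a $\frac12$-H\"older space-filling curve of a fixed square, as in Platzman and Bartholdi (1989). Give each asset $i$ two distinct partners $i',i''\ne i$, at most two places away in this order. The H\"older property gives
\begin{equation}\label{match}
\sum_i\Delta_i^2\le C(K),\qquad\Delta_i:=\max_{j\in\{i',i''\}}\big(|\hat\beta_i-\hat\beta_j|+|\hat\gamma_i-\hat\gamma_j|\big).
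\end{equation}
Let $s_m:=1+m\ell^2/n$. Let $R^i_m$ and $Q^i_m$ be the increments over $(s_{m-1},s_m]$ of the spread $Z^i-(\hat\beta_i/\hat\beta_j)Z^j$, for $j=i'$ and $j=i''$ respectively. With the autocovariance correction of Zhou (1996), put
$$\hat\Gamma_t:=\sum_i\frac{\omega_i}{\hat\gamma_i^2}\,\mathcal K_t(R^i,Q^i),\qquad\mathcal K_t(R,Q):=\sum_{m\ge3,\ s_m\le t}(R_mQ_m+R_mQ_{m-1}+R_{m-1}Q_m).$$
The estimator for the basic problem is
\begin{equation}\label{final}
\hat\Sigma_*:=(w\cdot\hat\beta)^2\sum_ke^{\hat\vartheta_k}(1+U_k)\,(\hat\Gamma_{t_k}-\hat\Gamma_{t_{k-1}}).
\end{equation}

\section{Conclusion}

In the one-factor model (A1)--(A3) with $p\le n$, the variance of a portfolio can be estimated, up to logarithms, as if $n/\|w\|_2^2$ returns of the portfolio had been observed. For long-only portfolios with no weight above $1/2$, this cannot be improved beyond logarithms. With many assets, endogeneity thus changes the rate of convergence itself.

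Several questions remain. We have no limit distribution, and we do not know which logarithms are necessary. The proof does not cover several factors, time-varying loadings, price changes of several ticks or rounded time stamps.

\section{Appendix}

\subsection{Notation}

Let $\F_t:=\G_t\vee\sigma(B_s:s\le t)$ and $\Hh_t:=\F_t\vee\G_\infty$. Given $\Hh_t$, the future increments of $X^1,\dots,X^p$ are independent Gaussian processes with independent increments. Their variances per unit of time are bounded above and below.

Multiplicative constants $c,C>0$ may depend on $K$. Exponents of $\ell$ do not, and $N$ is always large. A quantity is \emph{negligible} if it is $O(N^{-k})$ for every $k$, uniformly in all indices.

Let $E$ be the event that on $[0,2]$
\begin{equation}\label{modulus}
|X^i_t-X^i_s|\le\ell\,(|t-s|\vee N^{-10})^{1/2}\quad\text{for all }i,s,t,
\end{equation}
and any two ticks are more than $N^{-8}$ apart. A statement holds \emph{w.h.p.}\ if it holds on $E$ outside a set of negligible probability. We write $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, if $|\xi|\le\ell^C\zeta$ w.h.p. All index sets have size polynomial in $N$, so such bounds hold simultaneously over them. The exponents in Lemmas \ref{reg}--\ref{freeze} do not depend on $e_1,\dots,e_4$. In the basic problem, no exponent depends on $e_4$.

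We use a standard consequence of the exponential martingale inequalities and stopping.

\medskip\noindent\textbf{(M)} Let $\xi_k$ be martingale differences and $a_k\ge0$ predictable. Suppose that $\xi_k$ is $a_k$ times a variable with uniformly exponential conditional tails. If $\sum a_k^2\prec v^2$ for a deterministic $v$, then $\sum\xi_k\prec v$. Likewise, the integral of a predictable process that is uniformly $O_\prec(v)$, against an It\^o process with bounded coefficients, is $O_\prec(v)$.

\medskip
In particular, $\sigma,\varsigma,\vartheta$ oscillate by $O_\prec(\sqrt h)$ on intervals of length $h\ge N^{-10}$.

\subsection{Preliminary lemmas}

\begin{lemma}\label{reg}
Let $n\ge1$, $p\ge2$ and $N\ge np$.
\begin{enumerate}
\item[(i)] $\Pb(E^c)\le C\ell^4N^{-2}$. On $E$, the durations of each asset are at least $c\alpha^2/\ell^2$.
\item[(ii)] Given $\Hh_t$, the assets tick in $(t,t+\frac1{2n}]$ independently, each with probability at least $c$.
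\item[(iii)] $\hat c^{ij}-\langle X^i,X^j\rangle_1\prec\alpha$. Hence the estimates (\ref{pilot}) have errors $O_\prec(\alpha)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Gaussian tail bounds on a grid show that (\ref{modulus}) fails with negligible probability. At time $0$ and after each tick, both thresholds are at distance at least $c\alpha$. So (\ref{modulus}) gives the bound on durations, and each asset has at most $Cn\ell^2$ ticks.

Let $t\ge c\alpha^2/\ell^2$ be a tick of $j$. If (\ref{modulus}) holds and $i\ne j$ ticks within $N^{-8}$ of $t$, then $X^i_t$ is within $\ell N^{-4}$ of one of two lattices of spacing $\alpha_i$. Given $\G_\infty$ and $B^j$, the variable $X_t^i$ is Gaussian with standard deviation at least $c\alpha/\ell$. The probability of this is therefore at most $C\ell^2N^{-4}/\alpha$. Sum over $i$, $j$ and the ticks of $j$.

(ii) A Gaussian variable with standard deviation at least $c\alpha$ misses any given interval of length $C\alpha$ with probability bounded below.

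(iii) By (ii), all durations are at most $C\ell^2\alpha^2$ w.h.p. For $t\le1$, take the last tick of $i$ before $t$, and let $t^{ij}$ be the last tick of $j$ at or before it, counting time $0$ as a tick. By It\^o's formula, the HY error is
$$\int_0^1(X^j_t-X^j_{t^{ij}})\,dX^i_t+\int_0^1(X^i_t-X^i_{t^{ji}})\,dX^j_t,$$
apart from terms of size $O_\prec(\alpha^2)$ at time $1$. The integrands are $O_\prec(\alpha)$, and (M) applies.
\end{proof}

From here until the proof of Theorem \ref{upper} we consider the basic problem. Fix a slot $J$ and its set $A$. An asset is \emph{near} in the cell $I=(S,S+\delta]$ if $X^i_S$ is within $\ell\sqrt\delta$ of one of its current thresholds. Since $\ell\sqrt\delta\le\alpha/\ell^2$, this can happen for only one of the two. On $E$, an asset can tick in $I$ only if it is near, only in the direction of that threshold, and only once.

Call $(I,i,j)$ \emph{live} if $I$ is quiet, at most $\ell^{16}$ assets of $A$ are near in $I$, and $i<j$ are assets of $A$ that are near thresholds of the same direction. This property is $\F_S$-measurable.

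\begin{lemma}\label{near}
W.h.p., every quiet cell has at most $\ell^{16}$ near assets in $A$, and every asset is near in $O_\prec(1)$ cells of $J$. Hence w.h.p.\ only live triples contribute to sums over quiet cells, and each asset belongs to $O_\prec(1)$ live triples.
\end{lemma}

\begin{proof}
Condition on $\Hh_{S-\ell^4\delta}$. Then $X^i_S$ is Gaussian with standard deviation at least $c\ell^2\sqrt\delta$. If $i$ is near and has not ticked in $I^-$, then $X^i_S$ is within $\ell\sqrt\delta$ of a threshold that was in force at the start of $I^-$. If $X_S^i$ is beyond such a threshold, then $i$ has ticked in $I^-$. The standard normal tail $\bar\Phi$ satisfies $\bar\Phi(z-C/\ell)\le C'\bar\Phi(z)+e^{-c\ell^2}$ for all $z$. Therefore
\begin{equation}\label{compare}
\Pb(i\text{ is near in }I\mid\Hh_{S-\ell^4\delta})\le C\,\Pb(i\text{ ticks in }I^-\mid\Hh_{S-\ell^4\delta})+2e^{-c\ell^2}.
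\end{equation}

For adapted events, let $Y$ be the number that occur and $\bar Y$ the sum of their conditional probabilities. The variables $e^{Y-2\bar Y}$ and $e^{\bar Y/2-Y}$ have mean at most $1$. So $Y\le2\bar Y+\ell^2$ and $\bar Y\le2Y+2\ell^2$ outside a set of negligible probability.

Apply this and (\ref{compare}) first to one cell and all assets of $A$, which are conditionally independent. The number of near assets is at most $C(\ell^2+\text{number of ticks of $A$ in }I^-)$. Next apply it to one asset and a family of cells with disjoint windows $I^-$. The cells split into $\ell^C$ such families, and on $E$ the asset has at most $C\ell^2$ ticks in $J$.
\end{proof}

To count informative pairs, put $g^\circ(s,u):=\chi(\ell(s-\frac14))\,\chi(\ell^9u)$.

\begin{lemma}\label{count}
W.h.p., $\sum_{\rm live}g^\circ[I,i,j]\ge c|A|$.
\end{lemma}

\begin{proof}
By Lemma \ref{reg}(ii), w.h.p.\ the assets of $A$ have $M\ge c|A|$ ticks in the middle half of $J$. The rest of the argument is deterministic on $E$.

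Group these ticks into consecutive triples. The spans of the triples add up to at most $1/n$, so at least half of them have span $h\le C/(n|A|)$. In such a triple choose two ticks of the same direction, and let $T$ be the earlier one. Choose a dyadic $\delta\in[\ell^9h,2\ell^9h)$ and $S\in(\delta/\ell)\mathbb Z$ with $|(T-S)/\delta-\frac14|\le1/\ell$. Then $I=(S,S+\delta]$ is a cell. No asset ticks twice in $I$. So the two ticks belong to distinct assets $i,j$, we have $g^\circ[I,i,j]=1$, and distinct triples give distinct $(I,i,j)$.

It remains to count the triples whose cell is not quiet. Divide all triples into consecutive runs of $\lfloor\ell^{15}/3\rfloor$, and let $T_*$ be the first tick of a run. Fewer than $\ell^{15}$ ticks lie in $[T_*,T)$. If $I$ is not quiet, $I^-$ therefore contains a tick before $T_*$, and
$$T-T_*\le(\ell^4+1)\delta\le4\ell^{13}h .$$
Across this triple, the distance from $T_*$ thus grows by a factor of at least $1+\ell^{-13}/4$. After the first triple this distance lies in $[N^{-8},1]$. So each run has at most $C\ell^{14}$ such triples, and their total is at most $C(M/\ell+\ell^{14})=o(M)$. Lemma \ref{near} finishes the proof.
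\end{proof}

\subsection{The test function under constant coefficients}

Consider two Brownian motions with unit variances and correlation $\rho$, started at positive points. Let $s$ and $s+u$ be their hitting times of $0$ in increasing order, and let $\mathsf E$ denote expectation.

\begin{lemma}\label{test}
The functions $g_r,\partial_rg_r,\partial^2_rg_r$ are bounded by $\ell^C$, and the first two are $\ell^C$-Lipschitz in $(s,u)$. The following hold up to negligible additive errors, uniformly in the starting points and in $\rho,r\in[\rho_-,\rho_+]$:
\begin{enumerate}
\item[(i)] $\mathsf Eg_\rho=0$;
\item[(ii)] $\operatorname{sign}(\rho-r)\,\mathsf Eg_r\ge c|\rho-r|\,\mathsf Eg^\circ$;
\item[(iii)] $-\mathsf E\,\partial_rg_r\ge c\,\mathsf Eg^\circ$ if $|\rho-r|\le c$.
\end{enumerate}
\end{lemma}

\begin{proof}
On the support of $g_r$ we have $s\in[\frac16,\frac12]$ and $b\asymp u\le2\ell^{-3}$. Also $\lambda\ge\ell^5$, and $k_\theta$ and its first two $\theta$-derivatives are bounded by $Cy^3e^{-cy}$. The $r$-derivatives of $a$ and $b$ are $O(b)$. So differentiation in $r$ produces only powers of $\ell$ and of $\lambda b$, and the latter are absorbed by $e^{-\lambda b}$. A derivative in $s$ or $u$ produces at most one more factor $\lambda$, and $\int\lambda y^3e^{-cy}dy/y\le C\ell^9$. This proves the first assertion.

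\medskip
\emph{First step: the joint law.} A linear map turns the pair into a standard planar Brownian motion, and the quadrant into a wedge of angle $\theta=\theta(\rho)$. Let $(\sqrt{2z},\varphi)$ be the polar coordinates of the starting point, and let $\kappa:=\pi/(2\theta)\in(\frac12,1)$. Take $a,b$ from (\ref{ab}) with $r=\rho$. The formula of Iyengar (1985), as corrected by Metzler (2010) and summed over the two orders of arrival, gives the law of $(s,u)$ as
\begin{equation}\label{law}
\frac\pi{\theta^2}\sqrt{a^2-b^2}\;e^{-za}\mathcal S(zb)\,\frac{ds\,du}u=\frac\pi{\theta^2}\frac{e^{-za}\mathcal S(zb)}{\sqrt{a^2-b^2}}\,\frac{da\,db}b,
\end{equation}
where $\mathcal S(t):=\sum_{m\text{ odd}}m\sin(2m\kappa\varphi)I_{m\kappa}(t)$ and $I_\nu$ is the modified Bessel function.

To check this form, note that the heat kernel of the wedge gives the exit time $s$ and exit radius $R$ the density
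$$\frac{2\pi}{\theta^2sR}\,e^{-(R^2+2z)/(2s)}\sum_{m\text{ odd}}m\sin(2m\kappa\varphi)\,I_{2m\kappa}(R\sqrt{2z}/s).$$
Given these, $u$ is a Brownian passage time over the distance $R\sin\theta$. One integrates out $R$ with $\int_0^\infty e^{-vR^2}I_{2\nu}(hR)\,dR=\frac12\sqrt{\pi/v}\,e^{h^2/(8v)}I_\nu(h^2/(8v))$.

The inequalities $I_\nu(t)\le(t/2)^\nu e^t/\Gamma(\nu+1)$ and $t^\nu/\Gamma(\nu+1)\le e^t$ give
\begin{equation}\label{bessel}
\sum_{m\ge1}m^2I_{m\kappa}(t)\le Ct^\kappa e^{2t}.
\end{equation}
On the supports of our functions $a\ge3/2$ and $b=o(1)$. If $z>\ell^2/4$, all expectations in the lemma are therefore negligible. Assume from now on that $z\le\ell^2/4$.

\medskip
\emph{Second step: proof of (i).} Use the right side of (\ref{law}), so that the square roots cancel. Both cutoffs equal $1$ when $|a-4|\le\frac12$ and $b\le\ell^{-3}$. The rest of the support contributes negligibly, because there either $\phi$ or $e^{-\lambda b}$ is at most $e^{-c\ell^2}$.

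For $v=\ell^{-2}-b/(2\lambda)$ we have $vz\le\frac14$. Up to a negligible relative error, therefore,
$$\int_{|a-4|\le1/2}e^{-za}\phi(a-4,v)\,da=e^{-4z+z^2/(2\ell^2)}\,e^{-bz^2/(4\lambda)} .$$
The first factor on the right is at most $1$ and does not depend on $b$ or $y$. By (\ref{bessel}) we may extend the integral in $b$ to $(0,\infty)$ at negligible cost, and integrate term by term. For $h>z$ we have the Laplace transform $\int_0^\infty e^{-hb}I_\nu(zb)\,db/b=\nu^{-1}z^\nu(h+\sqrt{h^2-z^2})^{-\nu}$. At $h=\lambda+z^2/(4\lambda)$ it equals $\nu^{-1}(z/2\lambda)^\nu$. Up to a negligible error, $\mathsf Eg_\rho$ is thus a bounded multiple of
\begin{equation}\label{series}
\sum_{m\text{ odd}}\sin(2m\kappa\varphi)\int_0^{\ell^2}\Big(\frac{zy^2}{2\ell^9}\Big)^{m\kappa}k_\theta(y)\frac{dy}y .
\end{equation}
Now
\begin{equation}\label{stieltjes}
\int_0^\infty y^{2\nu}k_\theta(y)\frac{dy}y=\Gamma(2\nu+3)\cos(\nu\theta),
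\end{equation}
which vanishes at $\nu=m\kappa$ for every odd $m$. The power in (\ref{series}) is at most $(y/\ell^3)^{2m\kappa}$. For $m\le\ell$ this is at most $e^{2y/\ell^2}$. Hence the integral over $(\ell^2,\infty)$ is negligible, and by (\ref{stieltjes}) so is the integral over $(0,\ell^2)$. For $m>\ell$ the term is at most $C\ell^{-m}$, and these terms have a negligible sum.

\medskip
\emph{Third step: proof of (ii) and (iii).} On the supports, $zb=O(1/\ell)$. Since $|\sin(2m\kappa\varphi)|\le m\sin(2\kappa\varphi)$ and $2\kappa>1$, the leading power of $I_\kappa$ gives $\mathcal S(zb)$ with relative error $O(1/\ell)$. The density of $(s,u)$ is therefore
$$f_0(s)\,u^{\kappa-1}\,(1+O(1/\ell))$$
for some $f_0\ge0$ depending on $\rho$ and the starting points.

Keep $\kappa$ at its true value, and now take $\theta,a,b$ at the trial value $r$. Put $\xi:=\lambda u/(2s^2\sin^2\theta)$. Then $\lambda b=\xi(1+O(u))$ and $a=1/s+O(\ell^{-3})$. Hence
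$$\sqrt{a^2-b^2}\;e^{-\lambda b}\phi\Big(a-4,\frac1{\ell^2}-\frac b{2\lambda}\Big)=\frac1s\,\phi\Big(\frac1s-4,\frac1{\ell^2}\Big)e^{-\xi+\mathcal E},$$
with $|\mathcal E|+|\partial_r\mathcal E|\le C(1+\xi)/\ell$. Replacing $\chi(\ell^3u)e^{-\xi+\mathcal E}$ by $e^{-\xi}$ changes it and its $r$-derivative by at most $C\ell^{-1}e^{-\xi/2}$, because $\xi\ge c\ell^2$ wherever the cutoff differs from $1$.

We have $\int_0^\infty u^{\kappa-1}e^{-\xi}du=\Gamma(\kappa)(2s^2\sin^2\theta)^\kappa\ell^{-9\kappa}y^{2\kappa}$. With (\ref{stieltjes}) this gives
$$\mathsf Eg_r=\mathcal D\,\big(\Psi(r)+O(1/\ell)\big),\qquad\mathsf E\,\partial_rg_r=\mathcal D\,\big(\Psi'(r)+O(1/\ell)\big),$$
where $\Psi(r):=(1-r^2)^\kappa\cos(\kappa\theta(r))$ and
$$\mathcal D:=\Gamma(\kappa)\Gamma(2\kappa+3)\,\ell^{-9\kappa}\int\chi(\tfrac1s-4)\,\phi(\tfrac1s-4,\ell^{-2})\,(2s^2)^\kappa f_0(s)\frac{ds}s .$$
On the support of $g^\circ$ the factor $\phi$ is bounded below. So $\mathcal D\ge c\,\mathsf Eg^\circ$.

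The angle $\kappa\theta(r)$ lies in $(\pi/4,\pi)$, increases with $r$, and equals $\pi/2$ at $r=\rho$. By compactness, $\Psi(r)/(\rho-r)\ge c$ for all $r\ne\rho$, and $-\Psi'(r)\ge c$ for $r$ close to $\rho$. The second bound gives (iii). Integrating the formula for $\mathsf E\,\partial_rg_r$ gives $\mathsf Eg_r-\mathsf Eg_\rho=\mathcal D(\Psi(r)+O(|r-\rho|/\ell))$. Together with (i), this gives (ii).
\end{proof}

\subsection{Computation of the slot statistics}

For a live triple, let $\mathsf E^{ij}_I$ be the expectation of Lemma \ref{test} with $\rho=\rho^{ij}_S$. The starting points are the distances of $X^i_S$ and $X^j_S$ to their near thresholds, each divided by $\sqrt\delta$ times the volatility of that asset at $S$. As in Potiron and Mykland (2017), we compare the true hitting times with those obtained by holding the coefficients constant.

\begin{lemma}\label{freeze}
At the start of each slot $J$, choose $A_J$, numbers $r^{ij}_J\in[\rho_-,\rho_+]$, and coefficients $|h^{ij}_J|\le h_J$. Let $f$ be $g^\circ$, or $g_r$ or $\partial_rg_r$ with $r=r^{ij}_J$. If $\sum_Jh_J^2|A_J|\prec v^2$ for a deterministic $v$, then
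$$\sum_J\sum_{\rm live}h^{ij}_J\big(f[I,i,j]-\mathsf E^{ij}_If\big)\prec v .$$
\end{lemma}

\begin{proof}
Fix a live triple and condition on $\F_S$. Rescale time by $\delta$ and the two distances as above. By (A2), outside a set of negligible conditional probability, each rescaled distance stays on $[0,1]$ within $\epsilon:=\ell^3\sqrt\delta$ of the Brownian motion obtained by removing the drift and freezing the volatilities at $S$. Moreover, neither asset reaches its opposite threshold.

Each hitting time, capped at $1$, then lies between the capped times at which that Brownian motion first falls to or below $\epsilon$ and $-\epsilon$. These two times differ by at most $C\epsilon$ in mean. As a function of the two hitting times, $f$ is $\ell^C$-Lipschitz and vanishes when either is at least $1$. Hence
$$\big|\E(f[I,i,j]\mid\F_S)-\mathsf E^{ij}_If\big|\le\ell^C(n|A_J|)^{-1/2}.$$
There are $O_\prec(|A_J|)$ live triples in $J$, and at most $n$ slots. By the Cauchy--Schwarz inequality these errors add up to $O_\prec(n^{-1/2}\sum_Jh_J|A_J|^{1/2})=O_\prec(v)$.

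Split the cells into $O(\ell^2)$ classes according to $\delta$ and $S$ modulo $\delta$. The cells of one class are disjoint, so their centered contributions are martingale differences. The contribution of a cell is at most $\ell^Ch_J$, and it vanishes if the cell has no live triple. Apply (M).
\end{proof}

Put $\varepsilon:=\|w\|_2n^{-1/2}+n^{-1}$. Note that $\|\omega\|_2\asymp\|w\|_2$, and that both norms are at least $p^{-1/2}$.

\begin{lemma}\label{slot}
\begin{enumerate}
\item[(i)] For $t$ in round $k$, $\|x_t-\hat x_k\|_\infty^2\prec(np)^{-1/2}+n^{-1}\le\varepsilon$.
\item[(ii)] W.h.p., in every slot used in round $k$, the vector $V=V_{J,A_J}(\hat x_k)$ satisfies $\|V\|_\infty\le L_1$ and $\sum_iV_i\ge c|A_J|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $M:=m_0p$, and let $H(\vartheta)$ be the sum whose absolute value $\hat\vartheta_k$ minimizes. Lemmas \ref{count} and \ref{freeze} give, at all grid points,
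$$H(\vartheta)=\sum_{\rm live}\mathsf E^{ij}_Ig_{\mathsf r(\hat\psi_i+\vartheta,\hat\psi_j+\vartheta)}+O_\prec(\sqrt M),\qquad\sum_{\rm live}\mathsf E^{ij}_Ig^\circ\ge cM\quad\text{w.h.p.}$$
Let $\zeta$ be $1/N$ plus the supremum of $\|x_t-\hat\psi-\vartheta_{t_k}\one\|_\infty$ over the $m_0$ slots. Then $\zeta\prec\sqrt{m_0/n}$. At the grid point closest to $\vartheta_{t_k}$, Lemma \ref{test}(i) and the bound on $\partial_rg_r$ give $H\prec M\zeta+\sqrt M$.

If $|\vartheta-\vartheta_{t_k}|\ge2\zeta$, all trial correlations err in the same direction, each by at least $c|\vartheta-\vartheta_{t_k}|$. Lemma \ref{test}(ii) then gives $|H(\vartheta)|\ge cM|\vartheta-\vartheta_{t_k}|-O_\prec(\sqrt M)$. Therefore $|\hat\vartheta_k-\vartheta_{t_k}|^2\prec m_0/n+1/M$. This proves (i), since a round has length $O_\prec(1/n)$.

(ii) Lemmas \ref{near} and \ref{test} give $\|V\|_\infty\prec1$, and this fixes $e_1$. Next,
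$$\sum_iV_i=-\sum_{\rm live}(\partial_1\mathsf r+\partial_2\mathsf r)(\hat x^i_k,\hat x^j_k)\;\partial_rg_r[I,i,j],\qquad r=\mathsf r(\hat x^i_k,\hat x^j_k).$$
For $e_4$ large, (i) allows us to use Lemma \ref{test}(iii). Apply Lemma \ref{freeze} to this one slot with $h_J\asymp|A_J|^{-1/2}$, both for $\partial_rg_r$ and for $g^\circ$. With Lemma \ref{count} we get $\sum_iV_i\ge c|A_J|-O_\prec(|A_J|^{1/2})$. Since $|A_J|\ge L_2$, a large $e_2$ gives the claim.
\end{proof}

\begin{lemma}\label{balance}
W.h.p., all multipliers satisfy $0\le q_J|A_J|\le1$ and $q_J|A_J|^{1/2}\le\|\omega\|_2$. At the end of each round, $\|d\|_1\prec\|\omega\|_2$ and, w.h.p., $|\sum_id_i|\le1/N$.
\end{lemma}

\begin{proof}
Work on the event of Lemma \ref{slot}(ii). Consider a step in the first half of a round, with level $z$, set $A$ and $q=zL_1^{-3}$. The vector $V$ is supported on $A$ and $|qV_i|\le z$, so $d$ stays nonnegative. Thus $\|d\|_1$ falls by at least $cL_1^{-3}z|A|$. Also
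$$d\cdot V\ge z|A|(c-L_1^{-1}),\qquad q\|V\|_2^2\le z|A|L_1^{-1},$$
so $\|d\|_2$ does not increase. Hence $z|A|\le\|d\|_1\le1$ and $z|A|^{1/2}\le\|d\|_2\le\|\omega\|_2$. This proves the bounds on $q$.

There are at most $C\ell L_1^2$ levels. The level sets with fewer than $L_2$ members, together with the coordinates below all levels, carry mass at most $\Lambda:=C\ell L_1^2L_2\|\omega\|_2$. While $\|d\|_1>2\Lambda$, the chosen set therefore has $z|A|\ge c\|d\|_1/(\ell L_1^2)$. Each step then multiplies $\|d\|_1$ by at most $1-c/(\ell L_1^5)$. For $e_3$ large, $\|d\|_1\le2\Lambda$ at the middle of the round.

In the second half, each step multiplies $\sum_id_i$ by a number in $[0,1-c/L_1]$. It increases $\|d\|_1$ by at most $\sum_id_i\le\min(1,2\Lambda)$. Here $qp\le1$, so $q\sqrt p\le p^{-1/2}\le\|\omega\|_2$. After $L_3$ steps the last two claims follow.
\end{proof}

\subsection{Computation of the scale}

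Put $\Gamma_t:=\sum_i\omega_i(\gamma_i/\hat\gamma_i)^2\int_1^t\varsigma_s^2ds$.

\begin{lemma}\label{scale}
$\sup_{1\le t\le2}|\hat\Gamma_t-\Gamma_t|\prec\varepsilon$, and $\hat\Gamma_{t_k}-\hat\Gamma_{t_{k-1}}\prec1/n$.
\end{lemma}

\begin{proof}
The second claim holds because $R^i_m,Q^i_m\prec\alpha$. For the first, it suffices to consider a fixed $t$ among the $s_m$.

\medskip
\emph{First step: the observed price as a function of the recent path.} For a continuous path $y$ on a compact interval, put
$$P(y):=\max_s\,\min\Big\{y(s)-\alpha,\ \alpha+\min_{s'\ge s}y(s')\Big\}.$$
This is a form of the play operator (Krasnosel'skii and Pokrovskii (1989)). It is $1$-Lipschitz in the supremum norm, and it lies within $\alpha$ of the terminal value $y_{\rm end}$.

Suppose that the range of $y$ has length more than $2\alpha$. For every level $h$, the path visits $[h+\alpha,\infty)$ or $(-\infty,h-\alpha]$. Its last such visit is to the upper set if $h<P(y)$, and to the lower set if $h>P(y)$. In particular $P(-y)=-P(y)$.

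Since $\eta_i\alpha_i=\alpha$, the price $Z^i$ is above a mid-tick level $h$ exactly when the last such visit of $X^i$ was to the upper set. So if $X^i=x+y$ on the interval, then for almost every $x$ the terminal value of $Z^i$ is $x+P(y)$ rounded to $\alpha_i\mathbb Z$. Define
$$\Phi(y):=\tfrac12\big(P(y)-P(-y)\big)-y_{\rm end}.$$
This functional is odd, $2$-Lipschitz and bounded by $\alpha$.

\medskip
\emph{Second step: the conditional mean of the rounding error.} Let $\epsilon^i_m:=Z^i_{s_m}-X^i_{s_m}$, which is at most $C\alpha$ in absolute value. Write $X^i=x+y^i_m$ on the second half of $[s_{m-1},s_m]$, where $x$ is the value at the midpoint.

Given $\Hh_{s_{m-1}}$, the variable $x$ is independent of $y^i_m$, and it is Gaussian with variance at least $c\ell^2\alpha^2$. Its Fourier series shows that the law of $x$ modulo $\alpha_i$ is uniform up to a negligible error in total variation, a device familiar from Delattre and Jacod (1997). Arguing as in Lemma \ref{reg}(ii) on $\ell^2$ subintervals, the range of $y^i_m$ exceeds $2\alpha$ except with negligible conditional probability. The rounding error of a uniform variable has mean zero. Up to a negligible error, therefore,
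$$\E(\epsilon^i_m\mid\Hh_{s_{m-1}})=\bar\epsilon^i_m:=\E(\Phi(y^i_m)\mid\G_\infty).$$
We drop these errors and treat $\tilde\epsilon^i_m:=\epsilon^i_m-\bar\epsilon^i_m$ as $(\Hh_{s_m})$-martingale differences.

Define $\check\epsilon^i_m$ like $\bar\epsilon^i_m$, after removing the drift from $y^i_m$ and freezing $\sigma,\varsigma$ at $s_{m-1}$. Since $\Phi$ is odd, the $\check\epsilon^i_m$ are $(\F_{s_m})$-martingale differences. In the conditional expectation, $B^i$ may be replaced by any $B^j$. Since $\Phi$ is Lipschitz, it follows that
\begin{equation}\label{lip}
\bar\epsilon^i_m-\check\epsilon^i_m\prec\alpha^2,\qquad\check\epsilon^i_m-\check\epsilon^j_m\prec\alpha\big(|\beta_i-\beta_j|+|\gamma_i-\gamma_j|\big).
\end{equation}

\medskip
\emph{Third step: decomposition of a spread.} Fix $i$ and one partner $j$. Let $\tilde\epsilon_m$ and $\check\epsilon_m$ be the combinations of the above variables with coefficients $1$ and $-\hat\beta_i/\hat\beta_j$. Let $\xi_m$ be the same combination of the idiosyncratic increments. The factor loading of the spread is $O_\prec(\alpha)$. By (\ref{lip}), $R^i=\tilde R+\bar R$, where
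$$\tilde R_m=\xi_m+\tilde\epsilon_m-\tilde\epsilon_{m-1},\qquad\bar R_m=\check\epsilon_m-\check\epsilon_{m-1}+O_\prec(\alpha^2),\qquad\check\epsilon_m\prec\alpha(\Delta_i+\alpha).$$
The sequence $\bar R$ is $\Hh_1$-measurable. Decompose $Q^i$ in the same way, using primes.

For any sequences $\xi_m+\epsilon_m-\epsilon_{m-1}$ and $\xi'_m+\epsilon'_m-\epsilon'_{m-1}$, the products $\epsilon_m\epsilon'_m$, $\xi_m\epsilon'_m$ and $\epsilon_m\xi'_m$ cancel in $\mathcal K_t$, apart from a bounded number of end terms. What remains is $\sum\xi_m\xi'_m$ and products whose two time indices differ by $1$ or $2$. All end terms below are $O_\prec(\alpha^2)$.

The two partners are distinct, so $\E(\xi_m\xi'_m\mid\Hh_{s_{m-1}})=\gamma_i^2\int_{s_{m-1}}^{s_m}\varsigma^2$. Apart from end terms,
$$\mathcal K_t(\tilde R,\tilde Q)-\gamma_i^2\int_1^t\varsigma_s^2ds+\mathcal K_t(\tilde R,\bar Q)+\mathcal K_t(\bar R,\tilde Q)$$
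is thus a sum of at most $n$ martingale differences for $(\Hh_{s_m})$, each with a predictable scale $O_\prec(\alpha^2)$. Assets whose ranks are congruent modulo $5$ use disjoint sets of Brownian motions. Within each of the five classes, the terms ordered by $(m,i)$ are therefore still martingale differences. By (M), their sum with the weights $\omega_i/\hat\gamma_i^2$ is $O_\prec(\|w\|_2\alpha)$.

In $\mathcal K_t(\bar R,\bar Q)$, the remainders $O_\prec(\alpha^2)$ contribute $O_\prec(n\alpha^3(\Delta_i+\alpha))$. The other terms are end terms and lagged products of $\check\epsilon$ and $\check\epsilon'$. Divide the latter by the $\F_1$-measurable number $\Delta_i+\alpha$ and apply (M) for $(\F_{s_m})$. This gives $\mathcal K_t(\bar R,\bar Q)\prec\alpha(\Delta_i+\alpha)$. Finally, (\ref{match}) and the Cauchy--Schwarz inequality give $\sum_i\omega_i\alpha(\Delta_i+\alpha)\le C\varepsilon$.
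\end{proof}

\subsection{Proof of Theorem \ref{upper}}

We first show that $\hat\Sigma_*-\Sigma_*\prec\varepsilon$ in the basic problem. Put $\Theta_t:=\omega\cdot(x_t-\hat\psi)$. On $[1,2]$ this is $\vartheta_t$ plus an $\F_1$-measurable constant.

\medskip
\emph{First step: one round.} Let $V_I$ be the contribution of the cell $I$ to $V_{J,A_J}(\hat x_k)$. Taylor's formula and Lemmas \ref{near}, \ref{test} and \ref{slot}(i) give
$$G_{J,A_J}(\hat x_k)=\sum_{\rm live}g_{\rho^{ij}_S}[I,i,j]+\sum_IV_I\cdot(x_S-\hat x_k)+O_\prec(|A_J|\varepsilon).$$
Write $x_S=x_{t_{k+1}}-(\vartheta_{t_{k+1}}-\vartheta_{S+\delta})\one-(\vartheta_{S+\delta}-\vartheta_S)\one$. After multiplication by $q_J$, the last term contributes $O_\prec(q_J|A_J|^{1/2}n^{-1/2})=O_\prec(\varepsilon)$.

For $t$ in the round, let $Y_t$ be the sum of $q_JV_I\cdot\one$ over its cells that end before $t$. This process is predictable, and $Y_t\prec1$ because $q_J|A_J|\le1$. Let $M_k:=\sum_Jq_J\sum_{\rm live}g_{\rho^{ij}_S}[I,i,j]$, and let $d$ be the final deficit. Summing over the round gives
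$$U_k=M_k+(\omega-d)\cdot(x_{t_{k+1}}-\hat x_k)-\int_{t_k}^{t_{k+1}}Y_t\,d\vartheta_t+O_\prec(\varepsilon).$$
By Lemmas \ref{reg}(iii) and \ref{balance},
$$d\cdot(x_{t_{k+1}}-\hat x_k)=d\cdot(\psi-\hat\psi)+(\vartheta_{t_{k+1}}-\hat\vartheta_k)\sum_id_i\prec\varepsilon .$$
Also $\omega\cdot(x_{t_{k+1}}-\hat x_k)=\Theta_{t_{k+1}}-\hat\vartheta_k$, and the square of this number is $O_\prec(\varepsilon)$. Hence
\begin{equation}\label{round}
e^{\hat\vartheta_k}(1+U_k)=e^{\Theta_{t_{k+1}}}+e^{\hat\vartheta_k}\Big(M_k-\int_{t_k}^{t_{k+1}}Y_t\,d\vartheta_t\Big)+O_\prec(\varepsilon).
\end{equation}

\medskip
\emph{Second step: the sum over rounds.} Multiply (\ref{round}) by $\hat\Gamma_{t_k}-\hat\Gamma_{t_{k-1}}$, which is $\F_{t_k}$-measurable and $O_\prec(1/n)$. The remainders add up to $O_\prec(\varepsilon)$. By (M), the integrals add up to $O_\prec(1/n)$.

The proof of Lemma \ref{freeze} only needs $r$ to be $\F_S$-measurable, so it applies with $r=\rho^{ij}_S$. The coefficients of the terms of $M_k$ satisfy $h_J\prec q_J/n$, and Lemma \ref{balance} gives $\sum_Jh_J^2|A_J|\prec\|w\|_2^2/n$. The expectations $\mathsf E_I^{ij}g_{\rho^{ij}_S}$ are negligible by Lemma \ref{test}(i). So the $M_k$ contribute $O_\prec(\varepsilon)$.

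Let $k_*$ be the last round. Summation by parts gives
\begin{align*}
\sum_{k=1}^{k_*}e^{\Theta_{t_{k+1}}}(\hat\Gamma_{t_k}-\hat\Gamma_{t_{k-1}})={}&e^{\Theta_{t_{k_*+1}}}\hat\Gamma_{t_{k_*}}-e^{\Theta_{t_1}}\hat\Gamma_{t_0}\\
&-\sum_{k=1}^{k_*}\int_{t_k}^{t_{k+1}}\hat\Gamma_{t_{k-1}}\,d(e^{\Theta_t}).
\end{align*}
For $t\in[t_k,t_{k+1}]$, Lemma \ref{scale} gives $\hat\Gamma_{t_{k-1}}-\Gamma_t\prec\varepsilon$. Compare the display with the integration by parts formula for $\int e^\Theta d\Gamma$ and use (M). The part of $[1,2]$ outside the rounds has length $O_\prec(\varepsilon)$. We obtain
$$\hat\Sigma_*=(w\cdot\hat\beta)^2\int_1^2e^{\Theta_t}d\Gamma_t+O_\prec(\varepsilon).$$

\medskip
\emph{Third step: identification of the limit.} By definition,
$$e^{\Theta_t}\frac{d\Gamma_t}{dt}=\sigma_t^2\,\prod_i\Big(\frac{\beta_i}{\hat\beta_i}\Big)^{2\omega_i}\;\frac{\sum_i\omega_i(\gamma_i/\hat\gamma_i)^2}{\prod_i(\gamma_i/\hat\gamma_i)^{2\omega_i}} .$$
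The weighted arithmetic and geometric means of numbers $1+O_\prec(\alpha)$ differ by $O_\prec(\alpha^2)$. Since $\sum_i\omega_i\beta_i/\hat\beta_i=(w\cdot\beta)/(w\cdot\hat\beta)$, it follows that $\hat\Sigma_*-\Sigma_*\prec\varepsilon$.

\medskip
\emph{Fourth step: the original problem.} For a probability vector, the $O(\ell)$ periods of Section 5.1 give a total error of order
$$\sum_TT\Big(\frac{\|w\|_2}{\sqrt{nT}}+\frac1{nT}\Big)\le C\Big(\frac{\|w\|_2}{\sqrt n}+\frac\ell n\Big),$$
up to a power of $\ell$. The ignored initial period has length at most $2L_4/n$.

On probability vectors $\Sigma$ is bounded above and away from $0$. By homogeneity, $\Sigma(w^\pm)^{1/2}$ is thus estimated with error $O_\prec(\|w^\pm\|_2n^{-1/2}+\|w^\pm\|_1n^{-1})$. This gives the required bound for $\Sigma(w)$. By Lemma \ref{reg}(iii), the second term of (\ref{IV}) is estimated with error $O_\prec(\|w\|_2^2n^{-1/2})$. If $p<L_4$, the same lemma bounds the whole error by $O_\prec(n^{-1/2})$, and $1\le L_4^{1/2}\|w\|_2$.

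We have used $O(\ell)$ events $E$, one for each rescaling. The total probability of failure is $O(\ell^5N^{-2})$. \qed

\subsection{Proof of Theorem \ref{lower}}

Let $\epsilon:=\ell^{-4}n^{-1/2}$ and $h_i:=\epsilon w_i/\|w\|_2$. Take $\beta_i=1$ in the first model and $\beta_i=1+h_i$ in the second, with $\gamma_i^2=2-\beta_i^2$ in both. Then $\IV(w)=2\|w\|_2^2+\sum_{i\ne j}w_iw_j\beta_i\beta_j$. Its two values differ by at least $2\sum_iw_i(1-w_i)h_i\ge\epsilon\|w\|_2$. It suffices to show that the total variation distance between the two laws of the data tends to $0$.

\medskip
\emph{First step: an auxiliary experiment.} Let $\delta_0:=N^{-10}$, and reveal $W$ on the grid $\delta_0\mathbb Z\cap[0,2]$. Follow each asset by steps on this grid until time $1$ is reached or passed. Let $D$ be its distance to the nearest threshold at the start of a step.
\begin{itemize}
\item If $D>2\ell\sqrt{\delta_0}$, the step has length $\delta_0\lfloor D^2/(4\ell^2\delta_0)\rfloor$. Reveal the increment of $X^i$ and record no tick. If the new position is not between the thresholds, stop following the asset.
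\item Otherwise the asset is \emph{close}, and the step has length $\delta_0$. Reveal the increment of $X^i$. Join the endpoints by an independent Brownian bridge with variance $2$ per unit of time, and record the ticks along it.
\end{itemize}

Couple this experiment with the true market as follows. Given $(W,B)$ on the grid, the true bridges on different grid intervals are independent. The bridge of any one asset has variance $2$ per unit of time in both models. So whenever exactly one asset is close, we may use its true bridge.

On $E$, no true tick occurs in a step of the first kind. The recorded ticks thus agree with the true ones, unless $E$ fails or two assets are within $2\ell\sqrt{\delta_0}$ of their thresholds at the same time in $[0,1]$. After the first such time, both tick within $N^{-8}$ with conditional probability $1-O(\ell/N)$, and then $E$ fails. The coupling therefore fails with probability at most $3\Pb(E^c)=o(1)$.

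\medskip
\emph{Second step: the number of steps.} Let $D^i_t$ be the true distance of $X^i_t$ to its nearest threshold, and let $r_0:=\ell\sqrt{\delta_0}$. Suppose that $E$ holds and the coupling succeeds. During a step of length $\delta$ without a tick, $D^i_t\vee r_0\le C\ell\sqrt\delta$. The number of steps of asset $i$ is therefore at most its number of ticks in $[0,2]$ plus
$$C\ell^2\int_0^2(D^i_t\vee r_0)^{-2}dt .$$
The Green function of an interval is at most $C$ times the distance to its boundary. So each duration contributes at most $C\ell$ to the integral in conditional mean. The expected number of durations begun before time $2$ is at most $Cn$. Thus the above bound on the number of steps has mean at most $Cn\ell^3$.

Charge $h_i^2$ for each step of asset $i$. By Markov's inequality, in both models the total charge is at most $n\ell^4\epsilon^2$ with probability $1-o(1)$.

\medskip
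\emph{Third step: the information.} The revealed values of $W$ have the same law in both models. Condition on them. Except with negligible probability, all their increments over steps of length $\delta$ satisfy $|\Delta W|\le\ell\sqrt\delta$. Reveal the assets one after another, and stop before the charge exceeds $n\ell^4\epsilon^2$.

Given all that has been revealed, the next increment of asset $i$ is normal with mean $\beta_i\Delta W$ and variance $\gamma_i^2\delta$. The Kullback--Leibler divergence between its two laws is at most $C\ell^2h_i^2$. The bridges have the same conditional law in both models. By the chain rule, the divergence of the stopped experiment is at most $Cn\ell^6\epsilon^2=C\ell^{-2}$. Pinsker's inequality and the first two steps complete the proof. \qed

\subsection{Proof of Proposition \ref{exo}}

Condition on the times, and divide the increment over each interval $e$ by $|e|^{1/2}$. The resulting Gaussian vector has covariance $\mathrm{Id}+v\mathbf G$, where $\mathbf G$ is the Gram matrix of the functions $|e|^{-1/2}\one_e$ in $L^2[0,1]$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues. The divergence between $v=1$ and $v=1+\epsilon$ is at most $\epsilon^2\sum_k\min(\lambda_k,1)$.

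Let $\Pi$ be the projection on step functions over $m$ equal subintervals. Then $\|\one_e-\Pi\one_e\|^2\le1/m$. By the variational characterization of eigenvalues, $\sum_{k>m}\lambda_k\le m^{-1}\sum_e|e|^{-1}$. With $m=\lceil n\sqrt p\,\rceil$, the expected divergence is at most $(2+K')\epsilon^2n\sqrt p$. Since $\IV(w)=v+1/p$, Pinsker's inequality gives the claim, with $\epsilon$ a small multiple of $n^{-1/2}p^{-1/4}$.

For the ticks of an independent copy, each duration is at least the exit time from a centered interval of half-width $c\alpha$. Its reciprocal has conditional mean at most $Cn$, and each asset begins at most $Cn$ durations on average. So these times satisfy the condition of the proposition. \qed

\section*{References}
\begin{description}\small\setlength{\itemsep}{0pt}
\item A\"it-Sahalia, Y. and Xiu, D. (2017). Using principal component analysis to estimate a high dimensional factor model with high-frequency data. \emph{J. Econometrics} 201.
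\item Bibinger, M., Hautsch, N., Malec, P. and Rei\ss, M. (2014). Estimating the quadratic covariation matrix from noisy observations: local method of moments and efficiency. \emph{Ann. Statist.} 42.
\item Bush, N., Hambly, B., Haworth, H., Jin, L. and Reisinger, C. (2011). Stochastic evolution equations in portfolio credit modelling. \emph{SIAM J. Financial Math.} 2.
\item Clinet, S. and Potiron, Y. (2017). Estimation for high-frequency data under parametric market microstructure noise. arXiv:1712.01479.
\item Delattre, S. and Jacod, J. (1997). A central limit theorem for normalized functions of the increments of a diffusion process, in the presence of round-off errors. \emph{Bernoulli} 3.
\item Fan, J., Li, Y. and Yu, K. (2012). Vast volatility matrix estimation using high-frequency data for portfolio selection. \emph{J. Amer. Statist. Assoc.} 107.
\item Fukasawa, M. (2010). Realized volatility with stochastic sampling. \emph{Stochastic Process. Appl.} 120.
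\item Hayashi, T. and Yoshida, N. (2005). On covariance estimation of non-synchronously observed diffusion processes. \emph{Bernoulli} 11.
\item Hayashi, T. and Yoshida, N. (2011). Nonsynchronous covariation process and limit theorems. \emph{Stochastic Process. Appl.} 121.
\item Herskovic, B., Kelly, B., Lustig, H. and Van Nieuwerburgh, S. (2016). The common factor in idiosyncratic volatility: quantitative asset pricing implications. \emph{J. Financial Economics} 119.
\item Iyengar, S. (1985). Hitting lines with two-dimensional Brownian motion. \emph{SIAM J. Appl. Math.} 45.
\item Krasnosel'skii, M. A. and Pokrovskii, A. V. (1989). \emph{Systems with Hysteresis}. Springer.
\item Ledger, S. (2014). Sharp regularity near an absorbing boundary for solutions to second order SPDEs in a half-line with constant coefficients. \emph{Stoch. PDE: Anal. Comp.} 2.
\item Li, Y., Mykland, P. A., Renault, E., Zhang, L. and Zheng, X. (2014). Realized volatility when sampling times are possibly endogenous. \emph{Econometric Theory} 30.
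\item Mallat, S. and Zhang, Z. (1993). Matching pursuits with time-frequency dictionaries. \emph{IEEE Trans. Signal Process.} 41.
\item Metzler, A. (2010). On the first passage problem for correlated Brownian motion. \emph{Statist. Probab. Lett.} 80.
\item Platzman, L. K. and Bartholdi, J. J. (1989). Spacefilling curves and the planar travelling salesman problem. \emph{J. ACM} 36.
\item Potiron, Y. and Mykland, P. A. (2017). Estimation of integrated quadratic covariation with endogenous sampling times. \emph{J. Econometrics} 197. arXiv:1507.01033.
\item Robert, C. Y. and Rosenbaum, M. (2011). A new approach for the dynamics of ultra-high-frequency data: the model with uncertainty zones. \emph{J. Financial Econometrics} 9.
\item Robert, C. Y. and Rosenbaum, M. (2012). Volatility and covariation estimation when microstructure noise and trading times are endogenous. \emph{Math. Finance} 22.
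\item Sacerdote, L., Tamborrino, M. and Zucca, C. (2016). First passage times of two-dimensional correlated processes: analytical results for the Wiener process and a numerical method for diffusion processes. \emph{J. Comput. Appl. Math.} 296.
\item Stieltjes, T. J. (1894). Recherches sur les fractions continues. \emph{Ann. Fac. Sci. Toulouse} 8.
\item Zhou, B. (1996). High-frequency data and volatility in foreign-exchange rates. \emph{J. Business Econom. Statist.} 14.
\end{description}

\end{document}
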